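# Nash Equilibrium Problems with an Unknown Separable Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex Nash equilibrium problems in which each of $N$ players chooses a number in an interval. We assume that the players' gradient flow never increases some strictly convex merit function with one term for each player. This function is unknown and cannot be evaluated. Can an $\varepsilon$-equilibrium still be found with work polynomial in $N$ and $\log(1/\varepsilon)$?

The answer is yes if the terms are splines, even with unknown knots and coefficients. We give a randomized trust region algorithm whose work is also polynomial in the number and degree of the pieces, the condition number of each term, and the logarithm of the ratio of their scales. In general the answer is no. For merit functions exponentially close to the Euclidean one, together with any fixed number of derivatives, every randomized algorithm needs $N^{\Omega(\log N)}$ rounds at accuracy $2^{-\mathrm{poly}(N)}$. This holds even when each round supplies exact best responses and all derivatives, and even when only a correlated equilibrium is required.

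**Keywords:** Nash equilibrium, correlated equilibrium, merit function, trust region, complexity

**AMS(MOS) Subject Classification:** 65K05, 90C60, 91A10

## 1 Introduction

In the Nash equilibrium problem studied here, player $v$ ($v=1,\dots,N$) chooses $x_v\in[0,1]$ in order to solve

$$\min_{x_v\in[0,1]}u_v(x_v,x^{-v}),\tag{1.1}$$

where $x^{-v}$ lists the choices of the others. Each $u_v$ is convex and differentiable in $x_v$. Put $X=[0,1]^N$ and $g_v=\partial u_v/\partial x_v$. We assume that $g$ is Lipschitz continuous, and we scale the utilities so that $\|g\|_2$ and the Lipschitz constant are at most 1.

A point of $X$ is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by deviating. A probability distribution on $X$ is an *$\varepsilon$-correlated equilibrium* if

$$\mathbb E\,u_v(x)\le \mathbb E\,u_v(\zeta(x_v),x^{-v})+\varepsilon\tag{1.2}$$

for all $v$ and all measurable $\zeta:[0,1]\to[0,1]$. The point mass at an $\varepsilon$-equilibrium satisfies (1.2).

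Yuan [17] proposed a Jacobi-type trust region method that is steered by a merit function with one term per player. For scalar strategies and inactive constraints, his convergence hypothesis is essentially Rosen's condition [15]: the matrix $\mathrm{Diag}(G_1,\dots,G_N)\nabla g(x)$ is positive definite for some positive constants $G_v$. His algorithm must be given these weights. We allow the weights to be unknown and to depend on each player's own strategy:

$$\mathrm{Diag}(G_1(x_1),\dots,G_N(x_N))\,\nabla g(x)\ \text{ is positive semidefinite on } X.\tag{1.3}$$

In fact we work with the following weaker condition.

**Assumption 1.1.** *There are $x^*\in X$ and continuous, strictly increasing functions $s_v$ with $s_v(x_v^*)=0$ such that*

$$\sum_{v}s_v(x_v)g_v(x)\ge0\qquad\text{for all }x\in X.\tag{1.4}$$

To derive (1.4) from (1.3), let $x^*$ be an equilibrium and put $s_v'=G_v$. Then $g$ is monotone in the coordinates $s_v(x_v)$, and $s_v(x_v)g_v(x^*)\ge0$ for each $v$. Inequality (1.4) says that the separable merit function

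$$V(x)=\sum_v\int_{x_v^*}^{x_v}s_v(t)\,dt\tag{1.5}$$

does not increase in the direction $-g$. It gives no rate of decrease, so following that direction may be very slow.

For $s_v(t)=t-x_v^*$, (1.4) is the Minty condition. Anagnostides, Farina, Sandholm and Zhang [2] solve this case with work polynomial in $N$ and $\log(1/\varepsilon)$, and they also treat the constant weights of harmonic games. There has been parallel progress on fixed points of $\ell_p$-contractions. Polynomially many queries suffice [10], and polynomial time is now known for even $p$ [5], for every fixed finite $p$ [18, 19], and for $p=\infty$ (see [7]). In these results the shape of the merit function is known. We ask whether its existence is enough, and we obtain two answers.

- **Splines are tractable (Theorem 3.1).** Suppose that each $s_v$ is a spline with at most $q$ pieces of degree at most $q$, and that $w_v\le s_v'\le\kappa w_v$ for some $w_v\in[1/W,1]$. Then a randomized algorithm finds an $\varepsilon$-equilibrium with work polynomial in $N,q,\kappa,\log W$ and $\log(1/\varepsilon)$. It knows neither the knots, nor the coefficients, nor the $w_v$.
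- **Smooth functions are not (Theorem 4.1).** Fix $r\ge2$. For $\varepsilon=2^{-\mathrm{poly}(N)}$, every randomized algorithm needs $N^{\Omega(\log N)}$ rounds, even if each $s_v$ is within $2^{-N}$ of $t-\frac12$ in the $C^r$ norm. A round reveals every player's whole problem (1.1), with all derivatives. The bound also holds for $\varepsilon$-correlated equilibria.

The last statement contrasts with finite games. There an exact correlated equilibrium can be found in polynomial time whenever expected utilities under product distributions can be evaluated [14, 12]. The complexity of correlated equilibria in convex games is studied in [1]. Our bound shows that no black-box algorithm polynomial in $N$ and $\log(1/\varepsilon)$ exists even for one-dimensional strategies. It does not follow from the exponential bounds in [11], which concern general Brouwer maps, or in [9], which concern finite games queried at pure profiles.

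We use several known ideas. Cutting planes in a space of dual certificates go back to [14], and polynomial merit functions are exploited in [5]. An extra gradient step is used in [2] to obtain a strict cut. Lemma 3.3 is a volume form of a classical entropy estimate [4]. The argument that (1.4) restricts correlated equilibria follows Ui [16].

Section 2 describes the algorithm and Section 3 analyses it. Section 4 proves the lower bound, and Section 5 lists what remains open. Throughout, $0<\varepsilon\le1/4$, and *work* means evaluations of $g$, random numbers and arithmetic operations on real numbers.

## 2 A Trust Region Algorithm for an Unknown Merit Function

The algorithm is designed for the following class.

**Assumption 2.1.** *Assumption 1.1 holds. Each $s_v$ has at most $q$ polynomial pieces, each of degree at most $q$, and $w_v\le s_v'\le\kappa w_v$ on every piece, where $1/W\le w_v\le1$. Only $q$, $\kappa$ and $W$ are known.*

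We extend $s_v$ linearly to $\Re$, using its slopes at 0 and 1. It then has at most $q+1$ knots.

Each player receives an interval on which a polynomial model of $s_v$ is trusted. The model is exact unless the interval contains a knot. We therefore choose the intervals at random, and use so few of them that all knots are likely to be missed.

**Descent directions.** For $x\in\Re^N$, let $y$ solve

$$y=\Pi_X\big(x-\tfrac12g(y)\big),\tag{2.1}$$

where $\Pi_X$ is the projection onto $X$. The right side is a contraction in $y$ with factor $1/2$. If $\|x-y\|_2\le\varepsilon/(4\sqrt N)$, the whole algorithm stops and returns $y$. Otherwise we put $d(x)=(y-x)/\|y-x\|_1$. Let $\delta_0=\varepsilon/(8NW)$.

**The trust region subproblem.** Its data are intervals $[a_v,b_v]$, numbers $H\ge1$ and $\delta,m\in(0,1]$, and a routine that returns a vector $p(t)$ with $\|p(t)\|_1\le1$ at any $t\in\prod_v[a_v,b_v]$. Its output is a linear functional on tuples of functions,

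$$\Lambda(f)=\sum_v\big[\alpha_v^+f_v(b_v)-\alpha_v^-f_v(a_v)\big],\qquad \alpha_v^\pm\ge0,\quad\sum_v(\alpha_v^++\alpha_v^-)=1.\tag{2.2}$$

Represent a tuple $P$ of polynomials of degree at most $q$ by their values at $q+1$ equally spaced points of each interval, endpoints included. Evaluation at any point of an interval has norm at most $L=(q+1)q^q$ with respect to the maximum norm of these coordinates. Put $\rho=m\delta/(8H)$. We keep a list of linear functions of $P$, which initially consists of all $P_v(b_v)$ and $-P_v(a_v)$.

Run the ellipsoid method [8], starting from the ball that circumscribes the cube $\|P\|_\infty\le H+1$. If the centre $\hat P$ is outside this cube, cut along a violated coordinate. Otherwise select a function as follows.

- If an initial function is negative at $\hat P$, select it.
- If not, each $\hat P_v$ has a zero in its interval. Find $t$ with all $|\hat P_v(t_v)|\le\rho/4$ by bisection. Add $P\mapsto-\sum_vp_v(t)P_v(t_v)$ to the list and select it.

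Keep the half of the ellipsoid on which the selected function is at least its value at $\hat P$. Stop when the volume is less than that of a ball of radius $\rho/(2L)$.

Now compute a convex combination of the listed functions that is at most $2\rho$ on the cube $\|P\|_\infty\le H$. Let $\Lambda$ be the part of this combination formed by the initial functions, normalized as in (2.2). If that part is zero, take any $\Lambda$ of the form (2.2).

**Scaling.** For each player we keep numbers $z_v,S_v,K_v$ that are meant to satisfy

$$w_v\le K_v,\qquad w_v|z_v-x_v^*|\le S_v.\tag{2.3}$$

The player is *active* while $S_vK_v>\delta_0/(2\kappa W)$. Inactive players are fixed at $z_v$. For active players we use the variables

$$x_v=z_v+\frac{S_v}{K_v}t_v,\qquad \tilde s_v(t_v)=\frac{s_v(x_v)}{S_v},\qquad p_v(t)=\frac{S_vd_v(x)}{W}.\tag{2.4}$$

Put $k_v=w_v/K_v$ and $c_v=w_v(z_v-x_v^*)/S_v$. Then

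$$\tilde s_v(t)\ \text{ lies between }\ k_vt+c_v\ \text{ and }\ \kappa(k_vt+c_v).\tag{2.5}$$

Condition (2.3) says that $(k_v,c_v)\in[0,1]\times[-1,1]$. Divide this rectangle into closed squares of side $1/100$. A square is *alive* until the algorithm deletes it. For a square $Q$ with centre $(k_Q,c_Q)$, put $\phi_Q(t)=k_Qt+c_Q$. Two squares are *separated* if $|k_Qc_{Q'}-k_{Q'}c_Q|\ge1/8$.

If player $v$ has no separated pair of alive squares, we take a point $(\bar k,\bar c)$ of an alive square with the largest first coordinate. We then make the simultaneous replacements

$$z_v:=z_v-\frac{S_v\bar c}{K_v\bar k},\qquad S_v:=\frac{S_v}{4\bar k},\qquad K_v:=\bar kK_v.\tag{2.6}$$

**Global models.** Let $D\ge4$ be a power of two, to be fixed in Theorem 3.1. Set

$$R=400N\kappa,\quad H=\kappa(R+1),\quad A=2R\kappa q^2,\quad n=D^2-D,$$
$$\rho_0=A/D^2,\quad m=10\rho_0\ln^2D,\quad\mu=12Nm,\quad T_0=\lceil21ND\ln D\rceil .\tag{2.7}$$

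We take $D$ so large that $\mu\le1/40$.

A global model $f$ assigns to each active player a continuous piecewise linear function on the uniform grid of $D^2$ cells in $[-R,R]$. The *coarse coordinates* of this function are its values on the grid of $D$ cells. Its $n$ *fine coordinates* arise by repeatedly halving that grid: each is the value at a midpoint minus the mean of the values at the two ends.

For an active player $v$ and a square $Q$, let $\mathcal K(v,Q)$ be the convex set of models with the following properties, where $\langle t\rangle=\max(1,|t|)$.

1. For every active player, the coarse coordinates have modulus at most $H+1$, and the fine coordinates have $\ell_1$ norm at most $2A/D+n\rho_0$.
2. For every active player $u$, we have $f_u(R)\ge-2\kappa$ and $f_u(-R)\le2\kappa$.
3. We have $\mathrm{sign}(\phi_Q(t))f_v(t)\ge\langle t\rangle/40$ whenever $|\phi_Q(t)|\ge\langle t\rangle/16$.

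The last property amounts to polynomially many linear inequalities.

We use the following known procedure, which combines rounding [8], sampling [6] and the approximate centroid theorem of [3]. Let a closed convex set in a ball of radius $R_1$ be given by a separation oracle, and let $\rho_0,\eta>0$. With work polynomial in the dimension, $\log(R_1/\rho_0)$ and $1/\eta$, one can either conclude that the set contains no ball of radius $\rho_0$, or find a point of the set that is *central* with probability at least $1-\eta$. A point is central if every closed half-space containing it contains at least a quarter of the volume of the set.

**Algorithm 2.1.** *(A Trust Region Algorithm for an Unknown Merit Function)*

**Step 1.** Set $z_v=0$ and $S_v=K_v=1$ for all $v$. Make all squares alive.

**Step 2.** For each active player with no separated pair of alive squares, apply (2.6) and make all of that player's squares alive. If no player is now active, solve (2.1) at $x=z$ and stop. Otherwise choose a separated pair of alive squares for each active player. Let $\mathcal K_1,\mathcal K_2,\dots$ be the corresponding sets $\mathcal K(v,Q)$.

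**Step 3.** Seek a central point $f^i$ of each $\mathcal K_i$. If some $\mathcal K_i$ has been cut $T_0$ times, or is found to contain no ball of radius $\rho_0$, delete its square and go to Step 2.

**Step 4.** Draw independent uniform numbers $\xi_i\in[1,2]$ and put $\bar f=\sum_i\xi_if^i$. For each active $v$, let $b_v$ be the first point at which $\bar f_v=\mu$. Let $a_v$ be the last point before $b_v$ at which $\bar f_v=-\mu$.

**Step 5.** Solve the subproblem on the intervals $[a_v,b_v]$, with $p$ from (2.4) and $\delta=\delta_0/(2W)$. Choose $i$ with $\Lambda(f^i)\ge3m$, cut $\mathcal K_i$ by the inequality $\Lambda(f)\le2m$, and go to Step 3.

The index in Step 5 exists because $\Lambda(\bar f)=\mu=12Nm$ and $\sum_i\xi_i\le4N$.

## 3 Convergence Properties

We begin with the two subroutines.

**Lemma 3.1.** *Let Assumption 1.1 hold, with all slopes of the extended functions $s_v$ in $[1/W,\kappa]$. If the test after (2.1) stops the algorithm, then $y$ is an $\varepsilon$-equilibrium. Otherwise*

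$$\sum_vs_v(x_v)d_v(x)\le-\delta_0.\tag{3.1}$$

*Both statements remain true if $y$ is computed by $O(\log(\kappa NW(1+\|x\|_2)/\varepsilon))$ fixed point iterations.*

**Proof.** The vector $\nu=x-y-\frac12g(y)$ is normal to $X$ at $y$. Hence, for all $y'\in X$,

$$g(y)^T(y-y')\le2(x-y)^T(y-y')\le2\sqrt N\|x-y\|_2 .$$

If the test stops the algorithm, the right side is at most $\varepsilon/2$. Convexity then gives the first statement.

Next, $s_v(y_v)\nu_v\ge0$, because $s_v(0)\le0\le s_v(1)$. With (1.4) this gives $\sum_vs_v(y_v)(x_v-y_v)\ge0$. Therefore

$$\sum_vs_v(x_v)(x_v-y_v)\ge\|x-y\|_2^2/W.$$

Dividing by $\|x-y\|_1\le\sqrt N\|x-y\|_2$ yields (3.1) with $2\delta_0$ in place of $\delta_0$. In both statements the spare factor of two absorbs the error in $y$, which is halved by each iteration. □

**Lemma 3.2.** *The subproblem needs work, and a number of calls of $p$, polynomial in $N$, $q$ and $\log(2H/(\delta m))$. Suppose that $f_v$ are polynomials of degree at most $q$, bounded in modulus by $H$ on $[a_v,b_v]$, and that $\sum_vf_v(t_v)p_v(t)\le-\delta$ at every call. Then $\Lambda(f)\le m$.*

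**Proof.** The ellipsoid method reaches the prescribed volume in polynomially many steps. Suppose that all functions in the final list are at least $\rho$ at some $P$ with $\|P\|_\infty\le H$. They are then at least $\rho/2$ on the ball of radius $\rho/(2L)$ about $P$. Each selected function was at most $\rho/4$ at the current centre, so this ball survives every cut. This contradicts the stopping rule.

By the minimax theorem, some convex combination of the listed functions is at most $\rho$ on the cube. One with bound $2\rho$ can be found with polynomial work, by minimizing an explicit convex function over a simplex.

Let $\alpha$ be the total weight of the initial functions in the computed combination. Evaluating the combination at $f$ gives

$$\alpha\Lambda(f)+(1-\alpha)\delta\le2\rho\le\delta/4.$$

Since $|\Lambda(f)|\le H$, this forces $\alpha\ge\delta/(4H)$. Hence $\Lambda(f)\le2\rho/\alpha\le m$. □

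Suppose now that Assumption 2.1 and (2.3) hold. We always have $S_vK_v\le1$, and $K_v\ge1/W$, so $S_v\le W$ and $\|p(t)\|_1\le1$. An inactive player has $|s_v(z_v)|\le\kappa S_v\le\delta_0/2$. Thus (3.1) gives

$$\sum_{v\ \mathrm{active}}\tilde s_v(t_v)p_v(t)\le-\delta_0/(2W).\tag{3.2}$$

Moreover, $|\tilde s_v|\le H$ and $0\le\tilde s_v'\le\kappa$ on $[-R,R]$.

The next lemma shows that roughly $ND$ cuts suffice, although the models have dimension of order $ND^2$.

**Lemma 3.3.** *Let Assumption 2.1 and (2.3) hold, and let $(k_v,c_v)\in Q$. Then $\mathcal K(v,Q)$ has a subset $\mathcal U$ such that:*

- *every model in $\mathcal U$ is within $m$ of $\tilde s$ in the supremum norm;*
- *$\mathcal U$ contains a ball of radius $\rho_0$;*
- *$\mathrm{vol}\,\mathcal U\ge e^{-6ND\ln D}\,\mathrm{vol}\,\mathcal K(v,Q)$.*

**Proof.** Each $\tilde s_u'$ has total variation at most $2\kappa q^2$. On an interval $J$, a function differs from its linear interpolant by at most $|J|/4$ times the oscillation of its derivative inside $J$. Let $\hat f$ interpolate $\tilde s$ on the finest grid. It is then within $\rho_0$ of $\tilde s$. For each player, the fine coordinates of $\hat f$ obtained by halving a grid of $D'$ cells have $\ell_1$ norm at most $A/D'$. Summing over $D'=D,2D,\dots$ gives at most $2A/D$.

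Let $\mathcal U$ consist of the models $\hat f+e$ such that, for each player, the coarse coordinates of $e$ have modulus at most $\rho_0$, while the fine ones have $\ell_1$ norm at most $n\rho_0$ and modulus at most $\rho_0\ln(2n)$. This set contains a ball of radius $\rho_0$.

At any point, at most one fine coordinate per halving contributes to the value of $e$. So the distance from $\hat f+e$ to $\tilde s$ is at most

$$\rho_0\big(2+\log_2D\,\ln(2n)\big)\le m.$$

Property 1 holds on $\mathcal U$ by construction. Property 2 holds because (2.5) gives $\tilde s_u(R)\ge-\kappa$ and $\tilde s_u(-R)\le\kappa$. For property 3, note that $|k_vt+c_v-\phi_Q(t)|\le\langle t\rangle/100$. By (2.5), the required inequality holds for $\tilde s_v$ with $1/20$ in place of $1/40$, and $m\le1/40$. Hence $\mathcal U\subset\mathcal K(v,Q)$.

In the $n$-dimensional $\ell_1$ ball of radius $n\rho_0$, a given coordinate exceeds $\rho_0\ln(2n)$ in modulus on a fraction $(1-\ln(2n)/n)^n\le1/(2n)$ of the volume. The bounds on the individual coordinates therefore retain at least half of that ball. Comparing $\mathcal U$ with the set defined by property 1, each player contributes at most

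$$(D+1)\ln\frac{H+1}{\rho_0}+n\ln\Big(1+\frac{2A}{Dn\rho_0}\Big)+\ln2\le2(D+1)\ln D+2D+\ln 2\le6D\ln D$$

to the logarithm of the volume ratio. Here we used $H+1\le A$. □

**Lemma 3.4.** *The intervals in Step 4 exist. Given the history before Step 4, any fixed point belongs to $[a_v,b_v]$ with probability at most $80\mu$.*

**Proof.** Let $Q,Q'$ be the pair chosen for $v$, and put $\Delta=k_Qc_{Q'}-k_{Q'}c_Q$. The identities

$$k_Q\phi_{Q'}(t)-k_{Q'}\phi_Q(t)=\Delta,\qquad c_{Q'}\phi_Q(t)-c_Q\phi_{Q'}(t)=t\Delta$$

show that $\max(|\phi_Q(t)|,|\phi_{Q'}(t)|)\ge\langle t\rangle/16$. By property 3, for every $t\in[-R,R]$ some model $f^i$ has $|f_v^i(t)|\ge\langle t\rangle/40$.

At $t=R$ this value is positive, because $\phi_Q(R),\phi_{Q'}(R)\ge-1>-R/16$. Property 2 then gives

$$\bar f_v(R)\ge R/40-8N\kappa>\mu.$$

Likewise $\bar f_v(-R)<-\mu$. So the interval exists, and $|\bar f_v|\le\mu$ on it.

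Now fix $t$, take $i$ with $|f_v^i(t)|\ge1/40$, and condition on the other weights. The inequality $|\bar f_v(t)|\le\mu$ confines $\xi_i$ to an interval of length at most $80\mu$. □

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 2.1 with a suitable $D$ finds an $\varepsilon$-equilibrium with probability at least $1/2$, using work polynomial in $N$, $q$, $\kappa$, $\log W$ and $\log(1/\varepsilon)$.*

**Proof.** Say that a *failure* occurs if a point found in Step 3 is not central, or if some $[a_v,b_v]$ contains a knot of $\tilde s_v$. We claim that, until the first failure, (2.3) holds and no square containing $(k_v,c_v)$ is deleted.

Condition (2.3) holds after Step 1. While it holds and no failure occurs, Lemma 3.2 and (3.2) give $\Lambda(\tilde s)\le m$ in Step 5. Thus the set $\mathcal U$ of Lemma 3.3 survives every cut. Each cut excludes a central point, so it multiplies the volume by at most $3/4$. Since $(3/4)^{T_0}<e^{-6ND\ln D}$, Step 3 cannot delete a square containing $(k_v,c_v)$.

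When (2.6) is applied, $(k_v,c_v)$ and $(\bar k,\bar c)$ therefore lie in alive squares, which are not separated. Hence $k_v\le\bar k$ and

$$|c_v\bar k-k_v\bar c|\le\tfrac18+\tfrac4{200}<\tfrac14.$$

The new value of $w_v(z_v-x_v^*)$ is $S_v(c_v\bar k-k_v\bar c)/\bar k$, in terms of the old quantities. So (2.3) is preserved, and the claim follows.

Each use of (2.6) divides $S_vK_v$ by four, and a player has 20000 squares. The number of deletions is thus at most

$$J=O\big(N\log(\kappa W/\delta_0)\big).$$

Step 4 is executed at most $2NT_0$ times between deletions. If all players become inactive, then $|s_v(z_v)|\le\delta_0/2$ for all $v$. Inequality (3.1) is then impossible at $z$, so the stopping test succeeds. In the absence of failures, the algorithm therefore returns an $\varepsilon$-equilibrium.

By Lemma 3.4, the probability that the first failure is due to a knot is at most

$$2NT_0(J+1)\cdot N(q+1)\cdot80\mu=O\Big(N^4qJA\,\frac{\ln^3D}{D}\Big).$$

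This is at most $1/4$ for a value of $D$ that is polynomial in the stated parameters. An inverse polynomial $\eta$ makes the probability of a noncentral point at most $1/4$ as well. Every step before the first failure takes polynomial work, and we cut off the run at the resulting bound. □

The same subproblem gives an upper bound for smooth $s_v$. We record it only for comparison with Section 4.

**Proposition 3.1.** *Let Assumption 1.1 hold with $1/2\le s_v'\le2$ and $|s_v''|\le1$. Then an $\varepsilon$-equilibrium can be found with work $(N\log(1/\varepsilon))^{O(\log\log(N/\varepsilon))}$.*

**Proof.** Say that a routine has *margin* $\delta$ if, at each $x$, it either finds an $\varepsilon$-equilibrium or returns $d$ with $\|d\|_1\le1$ and $\sum_vs_v(x_v)d_v\le-\delta$. Lemma 3.1 with $W=2$ supplies margin $\delta_0$.

Given a routine of margin $\delta$ and a point $x$, use the intervals $[x_v-\sqrt\delta,x_v+\sqrt\delta]$. On them, $s_v$ is within $\delta/2$ of its tangent $f_v$ at $x_v$. Lemma 3.2, with $q=1$, margin $\delta/2$ and $m=\sqrt\delta/4$, gives

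$$\sum_v(\alpha_v^+-\alpha_v^-)s_v(x_v)+\tfrac12\sqrt\delta\le\Lambda(f)\le\tfrac14\sqrt\delta .$$

Thus $d=\alpha^+-\alpha^-$ defines a routine of margin $\sqrt\delta/4$, which calls the old one polynomially often. After $O(\log\log(1/\delta_0))$ such constructions the margin is at least $1/32$.

The step $x:=x+d/64$ now reduces $V$ by at least $2^{-12}$. Since $V\ge0$ and $V(0)\le N$, an $\varepsilon$-equilibrium is found within $O(N)$ steps from the origin. All points used are polynomially bounded, so a polynomial $H$ serves throughout. □

## 4 A Lower Bound

We now give the algorithm much more information. In a *round* it chooses $x\in X$ and learns, for every $v$, the value and all partial derivatives of $u_v$ at every point of the segment $\{(t,x^{-v}):0\le t\le1\}$. This includes all best responses and exact trust region steps. Computation between rounds is free.

The hard games impose equations between pairs of players, arranged in levels. An equation is invisible until those of all lower levels are nearly satisfied. Solving it requires many trials, and each new trial requires the lower levels to be solved again.

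Fix $r\ge2$. Let $N=2^{h+1}$ with $h\ge2$, and number the players $0,\dots,N-1$. For $v\ge1$, define the *level* $j(v)$ as the exponent of 2 in $v$, and put $\pi(v)=v-2^{j(v)}$. The pairs $\{\pi(v),v\}$ of any one level are disjoint.

Let $M\ge N$ be an integer, sufficiently large in terms of $r$. Define the scales

$$\ell_h=\theta=2^{-8M^2},\qquad \gamma_j=\ell_j^{\,r+1},\qquad\tau_j=\ell_j^{\,r+2},\qquad\ell_{j-1}=\ell_j^{\,r+3}.\tag{4.1}$$

Fix three $C^\infty$ functions:

- $\beta\ge0$ is supported in $[-3/4,3/4]$, and $\sum_{k\in\mathbb Z}\beta(t-k)=1$;
- $\sigma$ is odd and nondecreasing, equals $t$ on $[-2,2]$, is constant on $[3,\infty)$, and satisfies $|\sigma|\le3$;
- $\chi$ has values in $[0,1]$, equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi'|\le2$.

Let $\psi_v$ be the identity if $j(v)=0$. If $j=j(v)\ge1$, put

$$\psi_v(t)=t+\gamma_j\sum_kU_{v,k}\,\beta(t/\ell_j-k),\tag{4.2}$$

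where the $U_{v,k}$ are independent and uniform on $[0,1]$. Define

$$E_v(x)=x_{\pi(v)}-\psi_v(x_v),\qquad\Gamma_j(x)=\prod_{v\ge1:\ j(v)<j}\chi\big(E_v(x)/\tau_{j(v)}\big),$$

$$g(x)=\tau_0^2\Big[\sum_{v\ge1}10^{-j(v)}\Gamma_{j(v)}(x)\,\sigma\Big(\frac{E_v(x)}{\tau_{j(v)}}\Big)(e_{\pi(v)}-e_v)+10^{-h-1}\Gamma_{h+1}(x)\big(x_0-\tfrac12\big)e_0\Big],\tag{4.3}$$

where the $e_v$ are coordinate vectors. The utilities are $u_v(x)=\int_0^{x_v}g_v(t,x^{-v})\,dt$. Finally, put $s_0(t)=t-\frac12$ and $s_v=s_{\pi(v)}\circ\psi_v$.

**Lemma 4.1.** *For every choice of the $U_{v,k}$ the following statements hold.*

1. *Each $u_v$ is $C^\infty$ and convex in $x_v$. The norm and Lipschitz constant of $g$ on $X$ are at most 1.*
2. *We have $\|s_v-s_0\|_{C^r}\le2^{-M}$, and (1.4) holds, strictly for $x\ne x^*$.*
3. *If $\varepsilon\le\tau_0^8$, then a sample from any $\varepsilon$-correlated equilibrium satisfies $|E_v|\le\tau_{j(v)}$ for all $v\ge1$ with probability at least $1/2$.*

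**Proof.** By (4.1), $\|\psi_v-\mathrm{id}\|_{C^r}=O_r(\theta)$. As long as the distance from $s_0$ is at most 1, the chain rule shows that each composition adds $O_r(\theta)$ to it. There are at most $h+1$ compositions, which gives the bound in statement 2. In particular, $s_v'$ and $\psi_v'$ lie in $[1/2,2]$, and $s_v$ has a zero $x_v^*\in(0,1)$.

The bracket in (4.3) and its Jacobian have norms $O(N^2/\tau_0)$, which gives the bounds on $g$. To prove convexity, fix a player $w$ and an equation $E_v$ of level $i$ that involves $x_w$. Put $B=\tau_0^2\Gamma_i|\partial E_v/\partial x_w|/\tau_i$. Differentiating $\sigma(E_v/\tau_i)$ contributes $10^{-i}\sigma'B\ge0$ to $\partial g_w/\partial x_w$. Differentiating $\chi(E_v/\tau_i)$ in the terms of higher level contributes at most

$$\sum_{j>i}6\cdot10^{-j}B\le\tfrac23\,10^{-i}B$$

in modulus, and only at points where $\sigma'=1$. The factor $x_0-\frac12$ makes a nonnegative contribution. Hence $\partial g_w/\partial x_w\ge0$.

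The difference $s_{\pi(v)}(x_{\pi(v)})-s_v(x_v)$ equals $E_v(x)$ times a number in $[1/2,2]$. So every term of (4.3) makes a nonnegative contribution to $\sum_ws_wg_w$. If some $|E_v|>\tau_{j(v)}$, take such a $v$ of lowest level. Then $\Gamma_{j(v)}=1$, and

$$\sum_ws_w(x_w)g_w(x)\ge\tfrac12\,10^{-h}\tau_0^3.\tag{4.4}$$

Otherwise all $\Gamma_j$ equal 1. The sum then vanishes only if all $E_v=0$ and $x_0=\frac12$, that is, only at $x^*$.

For statement 3, use $\zeta(t)=t-\sqrt\varepsilon\,s_w(t)$ in (1.2). This maps $[0,1]$ into itself. Since $|s_w|\le1$ there and $g$ is 1-Lipschitz, we obtain $\sqrt\varepsilon\,\mathbb E[s_wg_w]-\varepsilon/2\le\varepsilon$. Therefore $\mathbb E\sum_ws_wg_w\le2N\sqrt\varepsilon$. By (4.4) and Markov's inequality, the exceptional probability is at most $4N10^h\tau_0\le1/2$. □

A *probe* at $y\in X$ reveals the function (4.3) on the cube $\|x-y\|_\infty\le4\tau_0$. One round can be simulated by $N$ probes. Indeed, let $v'$ be the partner of $v$ at level 0. Where $|x_v-x_{v'}|>3\tau_0$, we have

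$$g_v=\tau_0^2\sigma(3)\,\mathrm{sign}(x_v-x_{v'}).$$

The rest of player $v$'s segment is covered by the probe obtained from $x$ by setting $x_v=x_{v'}$.

Consider, then, a randomized algorithm that makes at most $T$ probes, where

$$NT<M^h.\tag{4.5}$$

Call a point *$j$-good* if $|E_v|\le4\tau_{j(v)}$ for all $v$ with $1\le j(v)\le j$. Every point is 0-good.

Fix $v$ of level $j\ge1$ and an integer $k$. A probe $y$ *touches* the cell $(v,k)$ if it is $(j-1)$-good and

$$|y_{\pi(v)}-y_v|\le2\gamma_j,\qquad(k-1)\ell_j<y_v<(k+2)\ell_j.$$

The touch is *close* if $|E_v(y)|\le4\tau_j$. Its *square* is the half-open square of the grid $\tau_j\mathbb Z^2$ that contains $(y_{\pi(v)},y_v)$. The cell is *lucky* if:

- it has a close touch;
- the first close touch $y$ satisfies $k\ell_j\le y_v<(k+1)\ell_j$;
- the touches up to and including $y$ occupy at most $4M^2$ squares.

**Lemma 4.2.** *The probability that some cell is lucky is at most $2^{-M-1}$.*

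**Proof.** Fix a cell $(v,k)$ of level $j$. Condition on the algorithm's random choices and on all variables in (4.2) except $U=(U_{v,k},U_{v,k+1})$. Whether a given point touches the cell does not depend on $U$.

On the cube of a probe, each $E_w$ differs from its value at the centre by at most $12\tau_0<\tau_1$. The answer to a probe that does not touch the cell is therefore independent of $U$, for one of three reasons:

- $\Gamma_j,\Gamma_{j+1},\dots$ vanish on the cube;
- $|E_v|>3\tau_j$ on the cube, with the sign of $y_{\pi(v)}-y_v$;
- the cube misses the supports of the two relevant terms of (4.2).

In particular, whether the cell is ever touched is independent of $U$. The answer to a touch that is not close depends on $U$ only through the sign of $E_v$. Two such touches in the same square have the same sign, because $E_v$ varies by at most $3\tau_j$ on a square.

For each string of $4M^2$ signs, simulate the algorithm as follows. Answer every touch in the $i$-th square encountered as if it were not close and had the $i$-th sign. Stop if a square beyond the first $4M^2$ appears. Together, these simulations produce a list of at most $4M^22^{4M^2}$ squares that does not depend on $U$.

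If the cell is lucky, the real run agrees with one simulation up to the choice of its first close touch. So a listed square contains a point with second coordinate in $[k\ell_j,(k+1)\ell_j)$ and $|E_v|\le4\tau_j$. In each listed square that meets this strip, fix one point of the strip in advance. At one of these points we must have $|E_v|\le7\tau_j$. At each of them, one component of $U$ enters $E_v$ with a coefficient of modulus at least $\gamma_j/2$. Thus each has probability at most $28\tau_j/\gamma_j\le28\theta$ of satisfying the inequality. It follows that

$$\Pr[(v,k)\text{ is lucky}]\le112M^22^{4M^2}\theta\,\Pr[(v,k)\text{ is touched}].$$

At most $3NT\le3\cdot2^{M^2}$ cells are touched in any run. Summing over the cells gives $336M^22^{-3M^2}\le2^{-M-1}$. □

**Lemma 4.3.** *If no cell is lucky, then no probe is $h$-good.*

**Proof.** We prove the following claim by induction on $j=0,\dots,h$. If a probe $y$ is $j$-good and player $u$ is a multiple of $2^{j+1}$, then at least $M^j$ distinct numbers within $9T\ell_j$ of $y_u$ occur as coordinates of probes. For $j=0$ the number $y_u$ suffices.

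Let $j\ge1$ and $v=u+2^j$, so that $\pi(v)=u$. The probe $y$ is a close touch of its own cell $(v,\lfloor y_v/\ell_j\rfloor)$. If it is not the first close touch of that cell, pass to the first one. This changes the $v$-th coordinate by less than $2\ell_j$, and the new probe is again a close touch of its own cell. After fewer than $T$ such moves we reach a probe that is the first close touch of its own cell.

That cell is not lucky, so its touches occupy more than $4M^2$ squares. They therefore occupy more than $2M$ rows or more than $2M$ columns of the grid. Hence, for $w=u$ or for $w=v$, there are $M$ touches whose $w$-th coordinates are pairwise more than $\tau_j$ apart. These coordinates lie within $2T\ell_j+4\gamma_j$ of $y_u$.

The $M$ touches are $(j-1)$-good, and $w$ is a multiple of $2^j$. By induction each supplies $M^{j-1}$ numbers. The resulting sets are disjoint, because

$$18T\ell_{j-1}\le18T\theta\tau_j\le\tau_j.$$

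All of the numbers lie within $2T\ell_j+4\gamma_j+\tau_j\le9T\ell_j$ of $y_u$. This proves the claim.

The probes have at most $NT$ coordinates in all. So the case $j=h$, $u=0$ of the claim contradicts (4.5). □

**Theorem 4.1.** *For every integer $r\ge2$ there is $M_0$ with the following property. Let $N\ge8$ be a power of two, let $M\ge\max(N,M_0)$ be an integer, and let*

$$\log_2(1/\varepsilon)\ge64M^2N^{\log_2(r+3)}.$$

*For every randomized algorithm that uses at most $M^{\log_2N-1}/(2N^2)$ rounds, there is a game on which it outputs an $\varepsilon$-correlated equilibrium with probability at most $2^{-M}$. In particular, it outputs an $\varepsilon$-equilibrium with at most that probability. The game has $C^\infty$ utilities, each convex in the player's own variable, and satisfies Assumption 1.1 with $\|s_v(t)-(t-\frac12)\|_{C^r}\le2^{-M}$.*

**Proof.** Run the algorithm on the random game (4.3), simulating its rounds by probes. Make one more probe at a sample from its output distribution. The total number $T$ of probes satisfies $NT\le M^h/2+N<M^h$, which is (4.5).

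We have $\tau_0\ge\theta^{(r+3)^{h+1}}$, so $\varepsilon\le\tau_0^8$. If the output is an $\varepsilon$-correlated equilibrium, Lemma 4.1 shows that the last probe is $h$-good with probability at least $1/2$. By Lemmas 4.2 and 4.3, an $h$-good probe occurs with probability at most $2^{-M-1}$. The average probability of success is thus at most $2^{-M}$, and the same bound holds for some choice of the $U_{v,k}$. The properties of the game are given by Lemma 4.1. □

Taking $M=N$ and applying Proposition 3.1 gives the following consequence.

**Corollary 4.1.** *Fix $r\ge2$ and put $\log_2(1/\varepsilon)=64N^{2+\log_2(r+3)}$, where $N$ runs through the powers of two. On the class of games described in Theorem 4.1, the number of rounds needed to find an $\varepsilon$-equilibrium, or an $\varepsilon$-correlated equilibrium, with probability $1/2$ is $N^{\Theta(\log N)}$. In particular, no algorithm finds $\varepsilon$-correlated equilibria of all smooth convex games on $[0,1]^N$ in a number of rounds polynomial in $N$ and $\log(1/\varepsilon)$.*

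## 5 Discussion

A separable merit function need not be known in order to be useful. If its terms are well-conditioned splines with polynomially many pieces, polynomial work suffices. Its mere existence is not enough, even when it is almost Euclidean and decreases strictly along the players' gradient flow.

Three questions remain open. First, the games of Section 4 satisfy (1.4), but we do not claim that they satisfy the stronger Jacobian condition (1.3). We do not know whether (1.3) with arbitrary unknown weights permits polynomial work. Second, without a bound on $s_v''$ we have no quasi-polynomial algorithm, so the complexity under Assumption 1.1 may exceed the bound of Theorem 4.1. The same applies to correlated equilibria of general convex games on intervals. Third, Theorem 3.1 is restricted to scalar strategies and is polynomial in $\kappa$. A bound polynomial in $\log\kappa$ would also cover merit functions that are close to unknown piecewise linear ones.
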